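# The Exact Attraction Basins of Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense associative memory with softmax update stores $P=e^{\alpha N}$ random patterns on $N$ neurons. Lucibello and Mézard computed its capacity and the angle from which one update retrieves a pattern, and conjectured that further updates do not enlarge this angle. We control the dynamics at all times, for a generic family of rotationally invariant ensembles. We prove exact formulas for the attraction basins, both for worst-case initial conditions and for random ones subject to an arbitrarily small perturbation. The conjecture fails on open sets of parameters, for spherical and for Gaussian patterns. In part of the enlarged basin retrieval takes an exponential time, whose rate we compute. For spherical patterns we also obtain the exact load up to which every pattern is retrieved from every initial condition within a prescribed angle.

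## I. Introduction

Hopfield's network [1] uses pairwise couplings among $N$ spins to store about $0.14N$ random patterns [2]. Couplings among $p$ spins raise this number to order $N^{p-1}$ [3,4], and exponential interactions raise it to $e^{\alpha N}$ [5,6]. For the continuous Dense Associative Memory (DAM) of Ramsauer et al. [6], whose update is the attention rule of transformers, Lucibello and Mézard [7] found the threshold $\alpha_1$ for retrieving a typical pattern. They also bounded the threshold $\alpha_c$ for retrieving all patterns, and showed that the two agree in the spherical ensemble.

These thresholds concern the correction of arbitrarily small errors. For finite errors, Ref. [7] gives the angle $\theta_c$ below which a single update repairs a random corruption. It conjectures that $\theta_c$ is the true size of the basin, and leaves open both the multi-step dynamics and worst-case initial conditions. Later work has extended the static analysis to finite temperature [8,9]. The dynamical theory of Ref. [10] covers polynomial interactions and lists the exponential case as an open problem.

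We use the model of Refs. [6,7], with all vectors divided by $\sqrt N$. There are $P=\lfloor e^{\alpha N}\rfloor$ independent, identically distributed patterns $\xi^\mu\in\mathbb R^N$, with $\alpha>0$. For $\lambda>0$ the energy is

$$E(x)=\frac12\|x\|^2-\frac1{\lambda N}\log Z(x),\qquad Z(x)=\sum_{\mu=1}^Pe^{\lambda N x\cdot\xi^\mu}.\tag{1}$$

Gradient descent with unit step reads

$$x_{t+1}=T(x_t),\qquad T(x)=\sum_\mu a^\mu(x)\,\xi^\mu,\qquad a^\mu(x)=\frac{e^{\lambda Nx\cdot\xi^\mu}}{Z(x)}.\tag{2}$$

Every trajectory has a limit $x_\infty$ (Appendix A). We say that $\xi^\mu$ is *retrieved* from $x_0$ if $\|x_\infty-\xi^\mu\|\le1/N$. The precise tolerance is unimportant: in our results the error is either exponentially small or bounded away from zero. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

The law of a pattern is rotationally invariant and satisfies two conditions.

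- **(H1)** The norm $\|\xi\|$ obeys a large deviation principle at speed $N$, with a convex good rate function $I(r)$ that vanishes only at $r=1$.
- **(H2)** For a unit vector $\omega$, the function $\zeta_N(v)=N^{-1}\log\mathbb E e^{Nv\,\omega\cdot\xi}$ is finite and converges locally uniformly, with two derivatives, to a limit $\zeta$. Moreover $\zeta''>0$, and $v\zeta'(v)-\zeta(v)\to\infty$ as $v\to\infty$.

Spherical and Gaussian patterns satisfy both. In this paper we determine the basin along random directions, the retrieval time, and the worst-case basin. We state the general results first and then specialize them to the two ensembles. All proofs are in the appendices.

## II. Basin of a typical pattern

We first recall the Random Energy Model (REM) [11] used in Ref. [7]. Let $\lambda_*>0$ solve $\lambda_*\zeta'(\lambda_*)-\zeta(\lambda_*)=\alpha$, put $q_*=\zeta'(\lambda_*)$, and define

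$$f(v)=\begin{cases}\alpha+\zeta(v)&0\le v\le\lambda_*,\\ q_*v&v\ge\lambda_*,\end{cases}\qquad \phi(v)=\frac{f(v)}v.\tag{3}$$

The free energy $\phi$ decreases strictly from $\phi(0)=+\infty$ to $\phi(\lambda_*)=q_*$, and is constant in the condensed phase $v\ge\lambda_*$. We work in the retrieval phase $\alpha<\alpha_1(\lambda)$, which means $\phi(\lambda)<1$. For initial conditions of norm $\rho>0$, the one-step angle of Ref. [7] is given by

$$\cos\theta_c=\min\{1,\phi(\lambda\rho)\}.\tag{4}$$

The following picture explains what happens beyond $\theta_c$. When exponentially many patterns dominate $Z$, an update changes the norm of the state but hardly changes its direction. This leads to the radial recursion

$$\rho_0=\rho,\qquad\rho_{t+1}=F(\rho_t),\qquad F(\rho)=f'(\lambda\rho)=\min\{\zeta'(\lambda\rho),q_*\}.\tag{5}$$

Since $F$ is continuous, bounded and nondecreasing, $\rho_t$ converges monotonically to a fixed point $\rho_\infty$. We set $u=\lambda\rho_\infty$.

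If $0<u<\lambda_*$, the state settles on a sphere along which the energy is almost flat. The mean force of the noise is radial, so along this sphere the signal competes only with the *fluctuations* of the noise. Fluctuations of a REM partition function are governed by the doubled inverse temperature [12,13]. The signal $e^{Nu\cos\theta}$ therefore only needs to exceed $e^{Nu\phi(2u)}$ in order to turn the state towards the pattern. It eventually dominates $Z$ if $\phi(u)<1$.

We exclude degenerate parameters by assuming

$$\phi(u)\ne1,\qquad\text{and}\qquad\lambda\zeta''(u)<1\ \text{ if }0<u<\lambda_*.\tag{6}$$

Define the angle $\theta_r\in[0,\pi/2)$ by

$$\cos\theta_r=\min\{1,\phi(\Lambda)\},\qquad\Lambda=\begin{cases}\max\{\lambda\rho,\,2u\}&\text{if }\phi(u)<1,\\ \lambda\rho&\text{if }\phi(u)>1.\end{cases}\tag{7}$$

Theorems 1–3 assume (H1), (H2), $\phi(\lambda)<1$ and Eq. (6).

**Theorem 1.** *Let $z$ be uniform among the unit vectors at angle $\theta\in(0,\pi)$ from $\xi^1$. Consider the initial conditions $\rho\omega$ with $\|\omega\|=1$ and $\|\omega-z\|\le\epsilon$.*

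*(i) If $\theta<\theta_r$, there is $\epsilon>0$ such that w.h.p. all of them retrieve $\xi^1$.*

*(ii) If $\theta>\theta_r$, then for every $\epsilon>0$, w.h.p. at least one of them does not retrieve $\xi^1$.*

Part (i) includes the unperturbed point $\rho z$. The conjecture of Ref. [7] is therefore false whenever $\theta_r>\theta_c$, and Sec. V shows that this occurs. For part (ii), we show that a nearby trajectory is captured by another pattern, ends at the wrong norm, or is trapped by the fluctuations. When $u=0$ and $\lambda\rho<\lambda_*$, the proof shows that $\rho z$ itself fails, so there the conjecture holds as originally stated.

## III. Retrieval time

The basin is divided into regions with very different retrieval times.

**Theorem 2.** *Let $x_0=\rho z$ with $z$ as in Theorem 1 and $0<\theta<\theta_r$. Let $t_{\rm ret}$ be the first time at which $\|x_t-\xi^1\|\le1/N$.*

*(i) If $\cos\theta>\phi(\lambda\rho)$, then w.h.p. $t_{\rm ret}=1$.*

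*(ii) If $\cos\theta>\phi(u)$, then w.h.p. $t_{\rm ret}$ is bounded by a constant independent of $N$.*

*(iii) If $\cos\theta<\min\{\phi(\lambda\rho),\phi(u)\}$, then in probability*

$$\frac1N\log t_{\rm ret}\longrightarrow u\,[\phi(u)-\cos\theta].\tag{8}$$

Case (i) is the regime found in Ref. [7]. In case (ii) the norm grows, which sharpens the attention until the signal dominates. In case (iii) the pattern initially receives an exponentially small attention score, and retrieval takes a time of the order of its inverse. Exponentially slow motion is also known in self-attention dynamics, where it arises from weak interactions between clusters [14].

## IV. Worst-case initial conditions

An adversary can move the initial condition towards a competing pattern. The norms $r$ of the competitors and their angles $\psi$ with $\xi^1$ fill out the compact set $\mathcal D$ below. We define a geometric angle $\theta_g\in(0,\pi/4]$ by

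$$\mathcal D=\{(r,\psi):I(r)-\log\sin\psi\le\alpha\},\qquad\tan\theta_g=\min_{\mathcal D}\frac{1-r\cos\psi}{r\sin\psi}.\tag{9}$$

This is the smallest angle at which some competitor can match the overlap of $\xi^1$.

**Theorem 3.** *If $\theta<\min\{\theta_r,\theta_g\}$, then w.h.p. $\xi^1$ is retrieved from every initial condition of norm $\rho$ at angle at most $\theta$ from it. If $\theta>\min\{\theta_r,\theta_g\}$, then w.h.p. some such initial condition fails.*

The REM calculation in Ref. [7] requires the configuration to be independent of the noise patterns. Neither an adversarial initial condition nor a later iterate has this property. We handle both with estimates on $T(x)$ that hold for all configurations at once (Appendix A).

## V. Applications to pattern ensembles

For *spherical patterns*, $\zeta(v)=\max_{|q|<1}[vq+\frac12\log(1-q^2)]$ and $\alpha_1(\lambda)=\lambda-\zeta(\lambda)$. For $\lambda>1$ put

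$$u_*=\sqrt{\lambda(\lambda-1)},\qquad\alpha_2(\lambda)=u_*-\lambda+1+\tfrac12\log\lambda,$$

and for $\lambda\le1$ put $u_*=\alpha_2=0$. One has $\alpha_2<\alpha_1$, and Eq. (6) excludes only $\alpha=\alpha_2$. For every $\rho>0$, Eq. (7) can be evaluated with

$$\Lambda=\begin{cases}\max\{\lambda\rho,\,2\sqrt{\lambda(\lambda-1)}\}&\alpha<\alpha_2(\lambda),\\ \lambda\rho&\alpha>\alpha_2(\lambda).\end{cases}\tag{10}$$

Take $\rho=1$, the case plotted in Ref. [7]. Then $\theta_r>\theta_c$ precisely when

$$\lambda>\frac43,\qquad\frac12\log\frac{1+\sqrt{1+4\lambda^2}}2<\alpha<\alpha_2(\lambda).\tag{11}$$

This interval is nonempty for every $\lambda>4/3$. For example, at $\lambda=2$ and $\alpha=0.75$ one finds $\cos\theta_c\simeq0.921$ and $\cos\theta_r\simeq0.889$.

We can also express the results as capacities with a guaranteed amount of error correction. Set

$$H(v,\theta)=\max_{0\le w\le v}[w\cos\theta-\zeta(w)],\qquad\alpha_r=\max\big\{H(\lambda,\theta),\ \min\{H(2u_*,\theta),\alpha_2\}\big\}.\tag{12}$$

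**Theorem 4.** *Consider spherical patterns, $0<\theta<\pi/4$ and $\alpha\notin\{\alpha_1(\lambda),\alpha_2(\lambda)\}$. Call a pattern protected if it is retrieved from every unit vector within angle $\theta$ of it. The events "$\xi^1$ is protected" and "all patterns are protected" have the respective thresholds*

$$\alpha_1(\lambda,\theta)=\min\{\alpha_r,\,-\log\sin2\theta\},\qquad\alpha_c(\lambda,\theta)=\min\{\alpha_r,\,-\tfrac12\log\sin2\theta\}.\tag{13}$$

*Each event holds w.h.p. below its threshold and fails w.h.p. above it.*

As $\theta\to0$, both thresholds tend to the common value $\alpha_1(\lambda)=\alpha_c(\lambda)$ of Ref. [7]. At positive angle they can differ by a factor of two. The term $-\log\sin2\theta$ comes from the midpoint between a pattern and its nearest neighbor, which Ref. [8] considered as a route of thermal escape.

For *Gaussian patterns*, $\zeta(v)=v^2/2$ and $F(\rho)=\min\{\lambda\rho,\sqrt{2\alpha}\}$. If $\lambda<1$, then $u=0$ and $\theta_r=\theta_c$. If $\lambda>1$, then

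$$\cos\theta_r=\sqrt{2\alpha}\qquad\text{for every }\rho>0.\tag{14}$$

Hence $\theta_r>\theta_c$ when $\lambda>1$ and $\lambda\rho<\sqrt{2\alpha}$, and here the additional retrieval takes a bounded number of steps. Equation (6) excludes only $\lambda=1$ with $\rho<\sqrt{2\alpha}$. The geometric angle is given parametrically, for $0<p<1$, by

$$\alpha=\frac p2-\frac12\log(1+p-p^2),\qquad\tan\theta_g=\frac{1-p}{\sqrt{1+p-p^2}}.\tag{15}$$

## VI. Conclusions

The one-step basin of a DAM compares the signal with the total noise. The full basin also depends on the radial flow and on the fluctuations of the noise, and it can be strictly larger. Combined with the geometry of the nearest competitors, this gives the exact worst-case basin of a typical pattern, and of all patterns in the spherical ensemble.

Some questions remain. Beyond $\theta_r$ we find failing initial conditions arbitrarily close to a random one, but we do not prove in general that the unperturbed point fails. We have not treated the parameters excluded by Eq. (6), or the analogue of Theorem 4 for patterns with fluctuating norms.

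## Appendix A: Uniform control of the update

Constants $c,C>0$ may depend on fixed parameters but not on $N$. Terms $o(1)$ and $o(N)$ are uniform over configurations and pattern indices. The constant in $O(\eta)$ does not depend on $\eta$.

### 1. Preliminaries

Convexity of $\log Z$ gives

$$E(x_t)-E(x_{t+1})\ge\tfrac12\|x_{t+1}-x_t\|^2=\tfrac12\|\nabla E(x_t)\|\,\|x_{t+1}-x_t\|.$$

For a real analytic $E$, every bounded sequence satisfying these relations converges [15, Theorem 3.2]. Our iterates lie in the convex hull of the patterns for $t\ge1$. Hence $x_\infty$ exists and is a fixed point of $T$.

We next reduce to bounded patterns. The unit sphere has a $1/2$-net of size at most $5^N$, so $\mathbb Ee^{Nw\|\xi\|}\le5^Ne^{N\zeta_N(2w)}$ for $w\ge0$. Thus there is $R_0>\max\{1,q_*\}$ such that w.h.p. all patterns have norm at most $R_0$. We only need configurations with $\lambda\|x\|\le V:=\lambda(\rho+R_0+1)+\lambda_*$. The same moment bound gives $R>R_0$ with

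$$\mathbb E\big[e^{N(2V+2)\|\xi\|};\|\xi\|>R\big]\le e^{-(\alpha+1)N}.$$

Conditioning every pattern on $\|\xi\|\le R$ changes the law of the sample by $o(1)$ in total variation. It also preserves the convergence in (H2) on $[0,2V]$. We may therefore assume $\|\xi\|\le R$.

For a unit vector $\omega$, write $q=\omega\cdot\xi$. For $b\in[q_*,R]$, define the truncated weight $g(\xi)=e^{Nv\min\{q,b\}}$. Then

$$P\,\mathbb Eg\le e^{N\max\{f(v),vb\}+o(N)}\qquad(0\le v\le2V),\tag{A1}$$

$$P\,\mathbb E[e^{Nvq};q>b]\le e^{Nvb-N\lambda_*(b-q_*)+o(N)}\qquad(0\le v\le\lambda_*).\tag{A2}$$

For $v\le\lambda_*$, Eq. (A1) follows by removing the truncation. In the remaining case of (A1), and in (A2), the integrand is at most $e^{Nvb+N\lambda_*(q-b)}$, and we use $\alpha+\zeta(\lambda_*)=\lambda_*q_*$.

Taking $v=0$ in (A2) shows that, for a unit vector $\omega$ independent of $\xi^2,\dots,\xi^P$, w.h.p.

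$$\max_{\mu\ge2}\omega\cdot\xi^\mu\le q_*+o(1).\tag{A3}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $B$ in modulus and with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2y}+By$ in modulus with probability at most $2e^{-y}$.

### 2. Concentration at all configurations

**Lemma 1.** *Put $\bar\xi=(1,\xi)\in\mathbb R^{N+1}$. W.h.p., for all unit $\omega$, $v\in[0,V]$ and $b\in[q_*,R]$,*

$$\Big\|\sum_\mu g(\xi^\mu)\bar\xi^\mu-P\,\mathbb E[g\bar\xi]\Big\|\le e^{N\max\{vb,\,f(2v)/2\}+o(N)}.\tag{A4}$$

*For $v\le\lambda_*$, the mean may be replaced by $Pe^{N\zeta_N(v)}(1,\zeta_N'(v)\omega)$.*

*Proof.* Each coordinate of a summand is bounded by $Re^{Nvb}$. By (A1) at $2v$, the total variance of each coordinate is at most $e^{N\max\{f(2v),2vb\}+o(N)}$. Bernstein's inequality with $y=N^3$ proves (A4) at fixed parameters, outside an event of probability $2(N+1)e^{-N^3}$.

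The sum and its mean are $e^{CN}$-Lipschitz in $(\omega,v,b)$. A net of mesh $e^{-2CN}$ has $e^{O(N^2)}$ points. A union bound over this net proves (A4) everywhere, since its right-hand side can be taken at least one. The last claim follows from (A2) and rotational invariance. ∎

We work on this event from now on. For $x=(v/\lambda)\omega$ with $\omega$ a unit vector, put

$$q_\mu=\omega\cdot\xi^\mu,\quad M(\omega)=\max_\mu q_\mu,\quad M_\mu(\omega)=\max_{\nu\ne\mu}q_\nu,\quad\Delta(x)=f(v)-\max\{vM,\,f(2v)/2\}.$$

The function $\Delta$ is Lipschitz in $x$, uniformly in $N$. Note that $vq_*\le f(2v)/2\le f(v)$, and that the last inequality is strict exactly when $v<\lambda_*$. Along a trajectory we write $\omega_t=x_t/\|x_t\|$.

**Lemma 2.** *Fix $\delta>0$. The following hold for all $x$ with $v\le V$.*

*(a) $Z(x)\le e^{N\max\{f(v),vM\}+o(N)}$ and $\omega\cdot T(x)\ge f'(v)-o(1)$.*

*(b) If $\Delta(x)\ge\delta$, then $\|T(x)-\zeta_N'(v)\omega\|\le e^{-N\Delta(x)+o(N)}$.*

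*(c) If $v\ge\delta$ and $q_\mu\ge\max\{\phi(v),M_\mu\}+\delta$, then $\|T(x)-\xi^\mu\|\le e^{-cN}$.*

*(d) If $v\ge\delta$ and $q_\mu\ge\max\{q_*,M_\mu\}+\delta$, then*

$$T(x)=A\omega+a^\mu(x)\,\xi^\mu+\chi,\qquad0\le A\le C,\quad\|\chi\|\le e^{-cN}.$$

*If also $q_\mu\ge\phi(2v)+\delta$, then $\|\chi\|\le a^\mu(x)\,e^{-cN}$.*

*Proof.* With $b=\max\{M,q_*\}$, the sum in (A4) equals $(Z,ZT)$. Together with (A1), this gives the bound on $Z$. It also gives (b), because $\Delta>0$ forces $v<\lambda_*$ and the last claim of Lemma 1 applies.

At fixed $\omega$, the quantity $\omega\cdot T$ is nondecreasing in $v$, since its derivative is $N$ times a variance. The function $f'$ is continuous, and constant beyond $\lambda_*$. So it suffices to prove the second part of (a) for $v\le\lambda_*-\epsilon$, for each fixed $\epsilon>0$. In this range, Lemma 1 with $b=q_*$ gives

$$Z\ge\sum_\mu g(\xi^\mu)\ge e^{Nf(v)-o(N)},\qquad\frac{\sum_\mu g(\xi^\mu)q_\mu}{\sum_\mu g(\xi^\mu)}=\zeta'(v)+o(1).\tag{A5}$$

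Removing the truncation adds weight only to overlaps larger than $q_*\ge\zeta'(v)$. This proves (a).

For (c) and (d), take $b=q_\mu-\delta$, so that only pattern $\mu$ is truncated. In case (c), Eqs. (A1) and (A4) bound the total weight of the other patterns by $e^{Nvb+o(N)}$. Hence $1-a^\mu\le e^{-Nv\delta+o(N)}$.

In case (d), rotational invariance gives $\mathbb E[g\xi]=\mathbb E[gq]\,\omega$. We have $\mathbb E[gq]\ge0$, because $q$ is symmetric and $g$ is nondecreasing in $q$. Thus (A4) gives the decomposition with $A=P\,\mathbb E[gq]/Z\ge0$ and

$$Z\|\chi\|\le e^{N\max\{vb,\,f(2v)/2\}+o(N)}.$$

If $q_\mu\ge\phi(2v)+\delta$, the maximum is $vb$, and $\|\chi\|\le a^\mu e^{-Nv\delta+o(N)}$. Otherwise the maximum is $f(2v)/2$ and $2v<\lambda_*$, so (A5) gives $\|\chi\|\le e^{-cN}$. Finally, $A\le2R+1$ by the triangle inequality. ∎

## Appendix B: Capture by a pattern

Put $\Lambda_0=\max\{\lambda\rho,2u\}$, so that $\phi(\Lambda_0)\le\phi(\Lambda)$. Fix a small $\delta_0>0$ such that $\phi(\lambda(1-\delta_0))<1-3\delta_0$. If $\phi(u)<1$, require also $\phi(u)<1-3\delta_0$. Call pattern $\mu$ *regular* if

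$$\|\xi^\mu\|\ge1-\delta_0,\qquad\xi^\mu\cdot(\xi^\mu-\xi^\nu)\ge\delta_0\|\xi^\mu\|\quad\text{for all }\nu\ne\mu.$$

Since $q_*<1-3\delta_0$, (H1) and (A3) show that $\xi^1$ is regular w.h.p.

**Lemma 3.** *Fix $\delta>0$. Let $\mu$ be any regular pattern and $x_0=\rho\omega_0$ any initial condition with*

$$\omega_0\cdot\xi^\mu\ge\max\{\phi(\Lambda_0),M_\mu(\omega_0)\}+\delta.$$

*Then $\xi^\mu$ has the largest overlap with $x_t$ at all times, and $x_\infty$ is within $e^{-cN}$ of the half-line through $\xi^\mu$. If moreover $\omega_0\cdot\xi^\mu\ge\phi(\Lambda)+\delta$, then $\|x_\infty-\xi^\mu\|\le e^{-cN}$.*

*Proof.* Write $\xi=\xi^\mu$. We may assume $\delta\le\delta_0$. By regularity and Lemma 2(c), $T$ maps a ball of fixed radius around $\xi$ into the ball of radius $e^{-cN}$. If $\omega_0\cdot\xi\ge\phi(\lambda\rho)+\delta$, then Lemma 2(c) puts $x_1$ in this ball, and all claims follow.

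Otherwise $\phi(\Lambda_0)<\phi(\lambda\rho)$, so $\Lambda_0=2u>0$ and $\lambda\rho<\lambda_*$.

*The norm.* For small $\eta>0$ we have $F(\rho_\infty-\eta)>\rho_\infty-\eta$. If $\rho<\rho_\infty$, this holds because the orbit (5) could otherwise not pass $\rho_\infty-\eta$. If $\rho\ge\rho_\infty$, then $u<\lambda_*$ and it follows from (6).

Lemma 2(a) gives $\|x_{t+1}\|\ge F(\|x_t\|)-o(1)$. Hence $\|x_t\|$ stays bounded away from zero, and there is $t_0$, independent of $N$, with

$$\|x_t\|\ge\rho_\infty-\eta\qquad\text{for all }t\ge t_0.\tag{B1}$$

Take $\eta$ small enough that $\phi(2u-2\lambda\eta)\le\phi(2u)+\delta/4$.

*The direction.* Consider the closed convex cones

$$\mathcal K(\gamma)=\big\{x:\ x\cdot\xi\ge(\phi(2u)+\gamma)\|x\|,\quad x\cdot(\xi-\xi^\nu)\ge\gamma\|x\|\ \text{ for all }\nu\ne\mu\big\}.$$

Both $\omega_0$ and $\xi$ belong to $\mathcal K(\delta)$. For $\xi$, this follows from regularity and $\|\xi\|\ge\omega_0\cdot\xi$. Any vector that has norm bounded below and is exponentially close to $\mathcal K(\delta)$ belongs to $\mathcal K(\delta/2)$.

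By induction, the first part of Lemma 2(d) shows that, for $t\le t_0$, $x_t$ is exponentially close to a nonnegative combination of $\omega_0$ and $\xi$. In particular $x_t\in\mathcal K(\delta/2)$.

If $t\ge t_0$ and $x_t\in\mathcal K(\delta/2)$, then (B1) lets us use the second part of Lemma 2(d), with a fixed margin at most $\delta/4$:

$$x_{t+1}=A_t\omega_t+a_t(\xi+\chi_t),\qquad0\le A_t\le C,\quad a_t=a^\mu(x_t)>0,\quad\|\chi_t\|\le e^{-cN}.\tag{B2}$$

Both $\omega_t$ and $\xi+\chi_t$ lie in $\mathcal K(\delta/2)$, and hence so does $x_{t+1}$. The trajectory therefore never leaves this cone.

*The limit.* The decomposition (B2) also holds at $x_\infty=T(x_\infty)$. Project it orthogonally to $\omega_\infty$ and divide by $a_\infty>0$. This shows that the component of $\xi$ orthogonal to $\omega_\infty$ is at most $e^{-cN}$. Since $\omega_\infty\cdot\xi>0$, the claim about the half-line follows.

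Under the last hypothesis of the lemma we have $\phi(\Lambda)<\phi(\lambda\rho)$, so $\phi(u)<1$ by (7). For small $\eta$, then, $\phi(\lambda\|x_\infty\|)<1-2\delta_0$, while $\omega_\infty\cdot\xi\ge1-\delta_0-o(1)$. Lemma 2(c) at $x_\infty$ completes the proof. ∎

## Appendix C: Trajectories dominated by the noise

### 1. Radial relaxation

Let $S_\eta=\{x:|\,\|x\|-\rho_\infty|\le\eta\}$.

**Lemma 4.** *Suppose $\max\{\lambda\rho,u\}<\lambda_*$. Fix $\delta>0$ and a small $\eta>0$.*

*(a) If $x_0=\rho\omega_0$ and $M(\omega_0)\le\phi(\max\{\lambda\rho,u\})-\delta$, there is $t_0$, independent of $N$, such that $x_{t_0}\in S_\eta$ and $\|\omega_t-\omega_0\|\le e^{-cN}$ for $t\le t_0$.*

*(b) If $x\in S_\eta$ and $\Delta(x)\ge\delta$, then $T(x)\in S_\eta$. If also $u>0$, the directions of $x$ and $T(x)$ differ by at most $e^{-N\Delta(x)+o(N)}$.*

*Proof.* (a) The orbit (5) is monotone, so $0<\lambda\rho_t\le\max\{\lambda\rho,u\}$. Hence $\Delta(\rho_t\omega_0)$ is bounded below by a positive constant for each fixed $t$. Induction with Lemma 2(b) gives $\|x_t\|=\rho_t+o(1)$, with an exponentially small change of direction. Choose $t_0$ with $|\rho_{t_0}-\rho_\infty|<\eta$.

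(b) If $u>0$, then (6) shows that $F$ maps $[\rho_\infty-\eta,\rho_\infty+\eta]$ into its interior. If $u=0$, then $F(\eta)<\eta$, because the orbit passes below $\eta$. In both cases Lemma 2(b) gives the result. ∎

### 2. Traps

**Lemma 5.** *Suppose $u>0$, $\Lambda_0<\lambda_*$ and $\cos\theta<\phi(\Lambda_0)$, and let $z$ be as in Theorem 1. For every $\epsilon>0$, w.h.p. there is a unit vector $\omega_*$ with $\|\omega_*-z\|\le\epsilon$ such that the trajectory from $\rho\omega_*$ satisfies $\|\omega_t-\omega_*\|\le C/\sqrt N$ for all $t$.*

We first tilt the pattern law so as to create a well at a chosen location. We then show that a tilt at a random location is undetectable, by the second-moment method for mixtures used in hypothesis testing [16]. Finally we check that the well confines the dynamics.

*Proof.* Fix $b$ with $\max\{q_*,\cos\theta\}<b<\min\{1,\phi(\Lambda_0)\}$. After decreasing $\epsilon$, Eq. (A3) gives w.h.p.

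$$M(\omega)\le b\qquad\text{whenever }\|\omega-z\|\le2\epsilon.\tag{C1}$$

By (H2) and (6), the map $r\mapsto\zeta_N'(\lambda r)$ has slope at most some $k<1$ near $\rho_\infty$, and has a fixed point $\bar\rho=\rho_\infty+o(1)$. Put $\bar u=\lambda\bar\rho$, and define

$$g_\omega(\xi)=e^{N\bar u\min\{\omega\cdot\xi,b\}},\quad W(\omega)=\sum_{\mu\ge2}g_\omega(\xi^\mu),\quad\sigma^2=(P-1)\,\mathbb Eg_\omega^2,\quad B=e^{N\bar ub}.$$

Since $2u<\lambda_*$ and $b<\phi(2u)$, Eq. (A2) gives $\mathbb Eg_\omega^2=(1-o(1))e^{N\zeta_N(2\bar u)}$. Thus $\sigma=e^{Nf(2u)/2+o(N)}$ and $B\le e^{-cN}\sigma$.

Let $\kappa(\omega,\omega')=\operatorname{Cov}(g_\omega,g_{\omega'})/\mathbb Eg_\omega^2\le1$ and $d=\|\omega-\omega'\|$. Since $2\zeta(u)<\zeta(2u)$, we have $\kappa(\omega,\omega)\to1$. Also $\|\omega+\omega'\|\le2(1-d^2/8)$. Convexity of $\zeta_N$, with $\zeta_N(0)=0$, therefore gives

$$\kappa(\omega,\omega')\le2e^{N[\zeta_N(\bar u\|\omega+\omega'\|)-\zeta_N(2\bar u)]}\le2e^{-c_1Nd^2},\qquad c_1=\zeta(2u)/16.\tag{C2}$$

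For a unit vector $n\perp\omega$, rotational invariance gives $\mathbb E[(n\cdot\xi)^2\mid\omega\cdot\xi]\le R^2/(N-1)$. Integrating the derivative of $g_\omega$ along a geodesic, we obtain

$$(P-1)\,\mathbb E(g_\omega-g_{\omega'})^2\le CNd^2\sigma^2,\qquad|g_\omega-g_{\omega'}|\le CNBd.\tag{C3}$$

Fix $\ell$ with $2e^{-c_1\ell^2}\le1/4$. Let $\mathcal A(\omega)$ be the set of unit vectors whose distance from $\omega$ lies in $[\ell/\sqrt N,\,2\ell/\sqrt N]$.

*Step 1: creating a well.* For a constant $K$, let $h_\omega=K\sqrt N(g_\omega-\mathbb Eg_\omega)/\sigma$. Then $|h_\omega|\le1$ for large $N$. Let $Q_\omega$ be the law under which $\xi^2,\dots,\xi^P$ are independent, with density $1+h_\omega$ relative to the original law. Under $Q_\omega$, the mean of $W(\omega')$ is a constant plus $K\sqrt N\sigma\,\kappa(\omega,\omega')$. By (C2), the mean of $W(\omega)-W(\omega')$ is at least $K\sqrt N\sigma/4$ for all $\omega'\in\mathcal A(\omega)$.

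We bound the centered increments by chaining. Cover the cap of radius $2\ell/\sqrt N$ around $\omega$ by nets $D_j$ of mesh $2^{1-j}\ell/\sqrt N$, with $D_0=\{\omega\}$ and $|D_j|\le(3\cdot2^j)^N\le e^{2jN}$ for $j\ge1$. Link each point of $D_j$ to a nearest point of $D_{j-1}$.

The density $1+h_\omega$ is at most two, so (C3) holds under $Q_\omega$ with constants independent of $K$. Bernstein's inequality with $y=4jN$ bounds the centered increments of $W$ along all links at level $j$ by

$$C\ell\,2^{-j}\big(\sigma\sqrt{jN}+jN^{3/2}B\big),$$

except with probability $2e^{-2jN}$. Sum over $j$, using $NB\le\sigma$ and the continuity of $W$. W.h.p. the centered part of $W(\omega)-W(\omega')$ is then at most $C\ell\sqrt N\sigma$ in modulus on the whole cap, with $C$ independent of $K$. For a large enough fixed $K$, the event

$$W(\omega)\ge\max_{\omega'\in\mathcal A(\omega)}W(\omega')+\sigma\tag{C4}$$

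therefore has $Q_\omega$-probability $1-o(1)$, uniformly in $\omega$.

*Step 2: removing the tilt.* Condition on $z$ and $\xi^1$. Let $Q$ be the mixture of the $Q_\omega$, with $\omega$ uniform on the cap $\|\omega-z\|\le\epsilon$. Its likelihood ratio $L$ with respect to the original law satisfies $\mathbb EL=1$ and

$$\mathbb EL^2=\mathbb E_{\omega,\omega'}\big(1+\mathbb E[h_\omega h_{\omega'}]\big)^{P-1}\le\mathbb E_{\omega,\omega'}\,e^{K^2N\kappa(\omega,\omega')},$$

where $\omega,\omega'$ are independent and uniform on the cap. Comparing cap volumes, they are within distance $d_0$ with probability at most $(Cd_0/\epsilon)^{N-1}$, for an absolute constant $C$. Hence (C2) gives

$$\mathbb EL^2\le e^{K^2N}(Cd_0/\epsilon)^{N-1}+\exp\big(2K^2Ne^{-c_1Nd_0^2}\big).$$

For a small enough fixed $d_0$, the right-hand side tends to one, and so $\mathbb E|L-1|\to0$. Under $Q$, w.h.p. some $\omega_*$ in the cap satisfies (C4). The same is therefore true under the original law.

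*Step 3: confinement.* Let $G(\omega)=E(\bar\rho\,\omega)$ and $\tau_0=f(u)-f(2u)/2>0$. On the cap in (C1) we have

$$Z(\bar\rho\omega)=W(\omega)+O(B),\qquad Z(\bar\rho\omega)\le e^{Nf(u)+o(N)},\qquad\Delta(\bar\rho\omega)=\tau_0+o(1).$$

Thus (C4) gives the energy barrier

$$G(\omega)-G(\omega_*)\ge e^{-N\tau_0-o(N)}\qquad\text{for }\omega\in\mathcal A(\omega_*).\tag{C5}$$

Since $\nabla E(x)=x-T(x)$, Lemma 2(b) also shows that $G$ is $e^{-N\tau_0+o(N)}$-Lipschitz on this cap.

Choose $\eta$ so that $\Delta\ge3\tau_0/4$ at all points of $S_\eta$ with direction in the cap, and put $\beta=e^{-2N\tau_0/3}$. Start from $\rho\omega_*$, and suppose there is a first time $t_2$ with $\|\omega_{t_2}-\omega_*\|\ge\ell/\sqrt N$. By Lemmas 4 and 2(b), for $t_0\le t<t_2$ we have $x_t\in S_\eta$ and

$$\big|\,\|x_{t+1}\|-\bar\rho\,\big|\le k\,\big|\,\|x_t\|-\bar\rho\,\big|+\beta,\qquad\|\omega_{t+1}-\omega_t\|\le\beta.$$

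It follows that $t_2>t_1:=N^2$, that $\|\omega_{t_1}-\omega_*\|\le e^{-cN}$, and that $\omega_{t_2}\in\mathcal A(\omega_*)$. Moreover $|\,\|x_t\|-\bar\rho|\le C\beta$ for $t_1\le t\le t_2$.

At these times $\|\nabla E\|\le C\beta$ on the segment from $x_t$ to $\bar\rho\omega_t$, by Lemma 2(b). Therefore $E(x_t)=G(\omega_t)+O(\beta^2)$. The inequality $E(x_{t_2})\le E(x_{t_1})$ now yields

$$G(\omega_{t_2})-G(\omega_*)\le e^{-cN}e^{-N\tau_0+o(N)}+Ce^{-4N\tau_0/3}.$$

This contradicts (C5). ∎

## Appendix D: Competing patterns

The norm $r$ of a pattern and its angle $\psi$ with a fixed direction are independent, and $\psi$ has density proportional to $\sin^{N-2}\psi$. The pair therefore obeys a large deviation principle with the convex good rate function $J=I(r)-\log\sin\psi$. By convexity, $\mathcal D$ is the closure of $\{J<\alpha\}$. We use three consequences.

1. By a union bound, w.h.p. the pairs of $\xi^2,\dots,\xi^P$ all lie in any given neighborhood of $\mathcal D$.
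2. By independence, any given open set meeting $\mathcal D$ contains one of these pairs w.h.p.
3. We have $\max_{\mathcal D}r\cos\psi=q_*$. Indeed, the contraction principle and the Gärtner–Ellis theorem identify $\inf\{J:r\cos\psi=q\}$ with the Legendre transform of $\zeta$, which is at most $\alpha$ exactly for $|q|\le q_*$.

The first fact, applied to the direction of $\xi^1$, gives $\sin\psi\ge e^{-\alpha}-o(1)$. Hence a trajectory that ends near the half-line through another pattern does not retrieve $\xi^1$.

**Lemma 6.** *Let $z$ be a unit vector such that $(z,\xi^1)$ is independent of the other patterns. Fix $\eta>0$, $\gamma\in(0,\pi/2)$ and $(r,\psi)\in\mathcal D$ with $r\cos(\psi-\gamma)>0$. W.h.p. there are a regular pattern $\nu\ge2$ and a unit vector $\omega$ at angle $\gamma$ from $z$ such that*

$$\omega\cdot\xi^\nu\ge r\cos(\psi-\gamma)-\eta,\qquad\omega\cdot\xi^\mu\le q_*+\eta\quad(\mu\ne1,\nu).$$

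*Proof.* Replacing $r$ by $\max\{r,1\}$ keeps the pair in $\mathcal D$ and strengthens the claim. Choose a small open set $U$ close to $(r,\psi)$ that meets $\mathcal D$ and whose closure avoids $(1,\pi/2)$. A given pattern has its pair, measured from $z$, in $U$ with probability $o(1)$. Still, w.h.p. some pattern does.

Let $\nu\ge2$ be the first such index. Obtain $\omega$ by rotating $z$ through the angle $\gamma$ towards $\xi^\nu$. This gives the first inequality.

Given $z,\xi^1,\nu$ and $\xi^\nu$, each remaining pattern has density at most two relative to its original law. By the union bound behind (A3), its overlaps with $\omega$ and with $\xi^\nu/\|\xi^\nu\|$ are w.h.p. all at most $q_*+o(1)$. Also $\xi^1\cdot\xi^\nu\le q_*+o(1)$, by (A3). Since $r\ge1$ and $q_*<1-3\delta_0$, pattern $\nu$ is regular if $U$ is close enough to $(r,\psi)$. ∎

## Appendix E: Proofs of Theorems 1–3

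### 1. Random directions

If $\theta<\theta_r$, then $\cos\theta>\phi(\Lambda)\ge\phi(\Lambda_0)\ge q_*$. By (A3), all hypotheses of Lemma 3 hold for $\mu=1$ in a fixed neighborhood of $z$. This proves Theorem 1(i).

Now let $\theta>\theta_r$, so that $\cos\theta<\phi(\Lambda)$. There are four cases.

*Case 1: $\cos\theta<\phi(\Lambda_0)$ and $\Lambda_0\ge\lambda_*$.* Here $\phi(\Lambda_0)=q_*$. Take $(r,\psi)\in\mathcal D$ with $r\cos\psi=q_*$. Since $r\sin\psi>0$, a small $\gamma\le\epsilon$ satisfies $r\cos(\psi-\gamma)>q_*>\cos\theta+\gamma$. Lemma 6 gives a direction within $\epsilon$ of $z$ to which Lemma 3 applies with a pattern $\nu\ne1$. The corresponding trajectory does not retrieve $\xi^1$.

*Case 2: $\cos\theta<\phi(\Lambda_0)$, $\Lambda_0<\lambda_*$ and $u=0$.* By (A3) and Lemma 4(a), the trajectory from $\rho z$ enters $S_\eta$, which is now a small ball around the origin. On this ball $\Delta\ge\alpha/2-O(\eta)$. By Lemma 4(b), the trajectory stays there.

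*Case 3: $\cos\theta<\phi(\Lambda_0)$, $\Lambda_0<\lambda_*$ and $u>0$.* Apply Lemma 5 with $\epsilon$ small compared with $\theta$. The trapped trajectory stays away from $\xi^1$.

*Case 4: $\phi(\Lambda_0)\le\cos\theta<\phi(\Lambda)$.* Then $\Lambda=\lambda\rho<2u$ and $\phi(u)>1$. After rotating $z$ slightly towards $\xi^1$, we may assume $\phi(2u)<\cos\theta<\phi(\lambda\rho)$. Both $\lambda\rho$ and $u$ are then below $\lambda_*$, and Lemma 4(a) brings the trajectory into $S_\eta$. By Lemma 3, $M(\omega_t)=\omega_t\cdot\xi^1\le1+o(1)$ at all times. So whenever $x_t\in S_\eta$, with $\eta$ small,

$$\Delta(x_t)\ge u[\phi(u)-1]-O(\eta)>0.$$

By Lemma 4(b), the trajectory stays in $S_\eta$. Since $\phi(u)>1>\phi(\lambda)$, we have $\rho_\infty<1$, and retrieval fails. ∎

### 2. Retrieval time

Theorem 2(i) follows from (A3) and Lemma 2(c). If $\cos\theta\le\phi(\lambda\rho)$, we are in the second branch of the proof of Lemma 3, with $\eta$ as small as we wish. Let $\vartheta_t$ be the angle between $x_t$ and $\xi^1$. That proof gives $\vartheta_{t_0}\le\theta+o(1)$. If $\cos\theta>\phi(u)$, then (B1) and Lemma 2(c) give retrieval at time $t_0+1$. This proves (ii).

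For (iii), put $\tau=f(u)-u\cos\theta>0$. Here $\phi(2u)<\cos\theta<\phi(u)<1$. Fix $\gamma>0$ with $\cos\gamma>\phi(u)$. While $t\ge t_0$ and $\vartheta_t\ge\gamma$, resolve (B2) along and across $\xi^1$. This gives

$$\cot\vartheta_{t+1}\ge\frac{A_t\cos\vartheta_t+a_t(\|\xi^1\|-e^{-cN})}{A_t\sin\vartheta_t+a_te^{-cN}}\ge\cot\vartheta_t+\frac{a_t}C.$$

In particular the angle decreases. The function $f(v)-v\cos\theta$ is decreasing in $v$, since $f'\le q_*<\cos\theta$. Lemma 2(a) and (B1) therefore give $a_t\ge e^{-N(\tau+O(\eta))}$. The angle falls below $\gamma$ within $e^{N(\tau+O(\eta))}$ steps, and the next step retrieves the pattern by Lemma 2(c).

For the lower bound, note that $M(z)=\cos\theta+o(1)$, so Lemma 4(a) applies. While $x_t\in S_\eta$ and $\|\omega_t-z\|\le\eta$, we have $\Delta(x_t)\ge\tau-O(\eta)$. By Lemma 4(b), leaving this region takes at least $e^{N(\tau-O(\eta))}$ steps. For small $\eta$ the region stays away from $\xi^1$. Letting $\eta\to0$ in the two bounds proves (8). ∎

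### 3. Worst-case directions

Suppose $\theta<\min\{\theta_r,\theta_g\}$. Let $\omega$ be at angle $\theta'\le\theta$ from $\xi^1$, and let $\xi^\nu$ have norm $r$ and angle $\psi$ with $\xi^1$. Then

$$\omega\cdot(\xi^1-\xi^\nu)\ge\cos\theta'\,\big[1-r\cos\psi-r\sin\psi\tan\theta\big]-o(1).$$

By (9) and compactness, the bracket is bounded below by a positive constant on a neighborhood of $\mathcal D$. Hence Lemma 3 gives retrieval from all these directions simultaneously.

If $\theta>\theta_r$, apply Theorem 1(ii) at an angle between $\theta_r$ and $\theta$. It remains to treat $\theta_g<\theta\le\theta_r$, and by decreasing $\theta$ we may assume $\theta<\theta_r$. There is then $(r,\psi)\in\mathcal D$ with

$$r\cos(\psi-\theta)>\cos\theta>\phi(\Lambda)\ge\phi(\Lambda_0).$$

Apply Lemma 6 with $z=\xi^1/\|\xi^1\|$ and $\gamma=\theta$. By Lemma 3, the resulting trajectory ends near the half-line through another pattern. This proves Theorem 3. ∎

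## Appendix F: Spherical and Gaussian patterns

### 1. Spherical patterns: typical case

Condition (H1) holds with $I(1)=0$ and $I=+\infty$ elsewhere. The overlap has density proportional to $(1-q^2)^{(N-3)/2}$. Laplace's method at the nondegenerate maximum gives (H2), with $m=\zeta'(v)$ determined by

$$v=\frac m{1-m^2},\qquad\zeta''(v)=\frac{(1-m^2)^2}{1+m^2},\qquad vm-\zeta(v)=-\frac12\log(1-m^2).$$

For $\lambda\le1$ we have $\zeta'(\lambda\rho)<\rho$ for all $\rho>0$, so $u=0$.

For $\lambda>1$, the difference $\zeta'(\lambda\rho)-\rho$ has the sign of $\rho_*-\rho$, where $\rho_*=\sqrt{1-1/\lambda}$. Thus $\rho_\infty=\min\{\rho_*,q_*\}$. If $\rho_*<q_*$, then $u=u_*$ and $\lambda\zeta''(u)=1/(2\lambda-1)<1$. Otherwise $u_*\ge u\ge\lambda_*$, and replacing $u$ by $u_*$ does not change $\theta_r$. Finally,

$$\phi(u_*)<1\iff\alpha<u_*-\zeta(u_*)=\alpha_2,$$

with equality on one side exactly when it holds on the other. This proves (10).

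At $\rho=1$, the inequality $\theta_r>\theta_c$ holds exactly when $\alpha<\alpha_2$, $2u_*>\lambda$ and $\lambda<\lambda_*$. These are the conditions (11). For $\lambda>4/3$, the lower endpoint in (11) is smaller than

$$\tfrac12\log(1+\lambda)<\tfrac12\log\lambda+\tfrac13<\tfrac12\log\lambda+\frac{\rho_*}{1+\rho_*}=\alpha_2,$$

so the interval is nonempty.

### 2. Spherical patterns: proof of Theorem 4

Suppose first that $\alpha>\alpha_1(\lambda)$. Then $\Delta(x)$ is bounded below by a positive constant when $\|x\|$ is close to one. Appendix A did not use $\alpha<\alpha_1$, so Lemma 2(b) gives $\|T(x)\|\le q_*+o(1)$ there, with $q_*=\sqrt{1-e^{-2\alpha}}<1$. No fixed point has norm close to one, and no pattern is retrieved.

Now let $\alpha<\alpha_1(\lambda)$. We have $\phi(v)=\min_{0<w\le v}(\alpha+\zeta(w))/w$. Hence $\phi(v)-\cos\theta$ has the sign of $\alpha-H(v,\theta)$. By (10), it follows that $\theta<\theta_r$ for $\alpha<\alpha_r$, and $\theta>\theta_r$ for $\alpha>\alpha_r$. Equation (9) gives $\theta_g=\frac12\arcsin e^{-\alpha}$. Theorem 3 now proves the formula for $\alpha_1(\lambda,\theta)$.

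The smallest angle between two patterns converges in probability to $\psi_{\min}=\arcsin e^{-2\alpha}$ [17]. Indeed, the number of pairs within an angle $\psi<\pi/2$ has mean $e^{N(2\alpha+\log\sin\psi)+o(N)}$. It is a sum of pairwise independent indicators, so Markov's and Chebyshev's inequalities apply. For small $\delta_0$, all patterns are therefore regular w.h.p.

Suppose $\theta<\min\{\theta_r,\psi_{\min}/2\}$. A direction within angle $\theta$ of a pattern has overlap at most $\cos(\psi_{\min}-\theta)+o(1)$ with every other pattern. This is below $\cos\theta$ by a fixed margin, so Lemma 3 shows that all patterns are protected.

If $\theta>\theta_r$, then $\xi^1$ is not protected. If $\theta>\psi_{\min}/2$, the midpoint of the closest pair lies within angle $\theta$ of both patterns and cannot retrieve both. This proves the formula for $\alpha_c(\lambda,\theta)$. ∎

### 3. Gaussian patterns

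Here $\zeta_N(v)=v^2/2$, $I(r)=(r^2-1)/2-\log r$ and $\lambda_*=q_*=\sqrt{2\alpha}$. For $\lambda<1$ the recursion (5) tends to zero. For $\lambda>1$ it reaches $q_*$, so $u>\lambda_*$ and $\phi(u)=\phi(\Lambda)=\sqrt{2\alpha}<1$. This gives (14), and Theorem 2(ii) bounds the retrieval time.

In the coordinates $p=r\cos\psi$ and $w=r\sin\psi$, the set $\mathcal D$ is

$$\tfrac12(p^2+w^2-1)-\log w\le\alpha.$$

The minimum of $(1-p)/w$ lies on the boundary and has $p\ge0$. The Lagrange condition there is $w^2=1+p-p^2$. Substituting it gives (15). The resulting expression for $\alpha$ increases strictly from $0$ to $1/2$ as $p$ goes from $0$ to $1$, so it determines $p$ uniquely.
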